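# Low-Degree Polynomial Feedback Can Miss All but an Exponentially Small Part of a Backwards Reachable Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound from below the degree that a polynomial feedback controller needs in order to approach the largest time-limited backwards reachable set (BRS). For $1\le k\le c\sqrt{n/\log n}$, we construct a driftless linear system with $n$ states and a cube as its target, on which every saturated polynomial controller of degree $k$ in the state captures at most a fraction $\exp(-cn/(k^2\log 2k))$ of the optimal volume. The system and its short horizon depend on $n$ and $k$. Gains and time dependence are unrestricted, so the bound covers the order-$k$ controllers of Majumdar, Vasudevan, Tobenkin and Tedrake, as well as every other choice of their coefficients. Up to logarithmic factors, the exponent is optimal among driftless linear systems with a symmetric polytope as target, when state constraints are inactive and the largest BRS has at most $n(n+1)$ facets and lies within twice the target. We deduce superpolynomial lower bounds on the size of the dense semidefinite programs that produce these controllers.

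## I. Introduction

A feedback controller for a robot with limited actuation should bring as many initial states as possible to a goal. Majumdar, Vasudevan, Tobenkin and Tedrake [1], building on Henrion and Korda [2], showed that maximizing the volume of this set is a linear program over occupation measures. Their relaxation of order $k$ is a semidefinite program (SDP). It returns a polynomial of degree $k$, which is saturated and used as the controller. For fixed $k$ the SDP has size polynomial in the number of states $n$, which makes it an attractive alternative to gridding.

This advantage depends on how fast $k$ must grow with $n$. Later work has enforced input bounds during extraction [3], produced rational controllers that are asymptotically optimal under a regularity assumption [4], and established convergence rates for related hierarchies [5]. These results concern a fixed system. They leave open whether a better relaxation or extraction rule could produce good controllers of bounded degree in every dimension.

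### A. Our Contributions

We show that no such improvement exists, even for linear dynamics and convex constraints. Our contributions are the following.

First, in Section III-C, we prove the lower bound. The system consists of $m$ groups of $d$ integrators, with one input shared by each group, and the horizon is $1/d$. If $k\le c_0\sqrt{d/\log d}$, then every controller whose inputs take their signs from polynomials of degree $k$ captures at most a fraction $e^{-m/1000}$ of the largest BRS. The polynomials may couple all the states and vary measurably in time. The bound survives a free final time and small perturbations of the dynamics.

Second, in Section III-D, we construct controllers for driftless linear systems with symmetric polytopes as targets and inactive state constraints. Consider those problems whose largest BRS has at most $n(n+1)$ facets and lies within twice the target. For $k\le c\sqrt{n/\log n}$, the worst-case fraction $\varrho(n,k)$ attainable with degree $k$ in the state satisfies
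$$
\exp\Big(-\frac{Cn\log^3 n}{k^2}\Big)\le\varrho(n,k)\le\exp\Big(-\frac{cn}{k^2\log 2k}\Big). \tag{1}
$$

Third, in Section IV, we give examples. Capturing half of the optimal volume by the method of [1] can require a moment matrix with $\exp(c\sqrt{n\log n})$ rows, and a library of controllers does not restore polynomial size. The volume bound also holds for $\dot x=u$ with a suitable parallelepiped as target.

### B. Relationship to Earlier Lower Bounds

The closest control results we know are those of Fuller [6] and of Sussmann and Yang [7]: saturated time-invariant linear feedback cannot globally stabilize a chain of three or more integrators. Bertsimas and Goyal [8] prove dimension-dependent losses for affine policies in two-stage optimization. The degree bounds of [9], [10] apply to Lyapunov functions, so they restrict certificates rather than controllers. We are not aware of an earlier dimension-dependent bound on the BRS of saturated, time-varying polynomial feedback.

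Several of our tools are borrowed. The square-root threshold and the Chebyshev construction in Section IV-A parallel the approximate degree of the OR function [11]. Restricting a polynomial to a stationary random ellipse is Kane's device for Gaussian surface area [12]. Counting sign patterns goes back to Warren [13]. Local estimates for a single variety appear in [14], which combines integral geometry with Bézout's theorem, and in [15]. Regions are counted through critical points of a logarithmic potential in [16].

The additional difficulty here comes from closing the loop. High gain can press trajectories onto thin sets, about which an average-case estimate says nothing. We therefore count all the input sign patterns that are available anywhere within reach of a random initial state (Theorem 2).

## II. Problem Formulation

In this section, we define the class of controllers and the systems used for the lower bound.

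### A. Notation

Let $\lambda$ be Lebesgue (outer) measure, $\mathbf 1\in\mathbb R^d$ the vector of ones, and $\operatorname{sat}$ the projection of $\mathbb R$ onto $[-1,1]$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. An *ellipse* is a curve $\gamma(\theta)=a_0+a_1\cos\theta+a_2\sin\theta$, possibly degenerate.

### B. Problem Statement

Consider
$$
\dot x=Bu,\qquad x\in\mathbb R^n,\quad u\in U=[-1,1]^m, \tag{2}
$$
with horizon $T$, target $X_T$ and bounding set $X$. As in [1], the BRS $\mathcal X(u)$ of a Borel feedback $u(t,x)$ consists of the initial states from which some Carathéodory solution stays in $X$ and lies in $X_T$ at time $T$. This set is analytic, hence measurable.

**Assumption 1.** *$X_T$ is compact and convex, and $X\supseteq X_T+TBU$.*

The states that can be steered to the target then form the set $\mathcal X^*=X_T+TBU$.

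A *family of degree $k$* is a tuple $p=(p_1,\dots,p_m)$ of polynomials in $x$, of degree at most $k$, whose coefficients are Borel functions of $t$. A *controller of degree $k$* has the form $u_j=\operatorname{sat}(p_j(t,x))$. The order-$k$ controllers of [1] are of this form.

Our lower bound allows more. We say that an input $u(t)\in U$ *follows* $p$ along a trajectory $x(t)$ if, for almost every $t$ and every $j$,
$$
u_j(t)=0\quad\text{or}\quad u_j(t)\,p_j(t,x(t))>0 .
$$
Let $\mathcal Y(p,\eta)$ be the set of initial states of absolutely continuous curves that reach $X_T$ at some time $t_1\le T$ and satisfy $\|\dot x-Bu\|_\infty\le\eta$ almost everywhere, for some input following $p$.

**Remark 1.** $\mathcal Y(p,\eta)$ contains the BRS of $\operatorname{sat}(p)$ and that of the relay $\operatorname{sign}(p)$, where $\operatorname{sign}0=0$. A rational controller $q_j/r_j$ follows the family $q_jr_j$. The magnitudes of the inputs may even be chosen with knowledge of the whole trajectory.

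### C. Integrators with Shared Inputs

For $d\ge2$ and $m\ge1$, let $n=md$ and split the state into blocks $x^1,\dots,x^m\in\mathbb R^d$. The problem $S(m,d)$ is
$$
\dot x^b=u_b\mathbf 1\quad(b=1,\dots,m),\qquad X_T=[-1,1]^n,\qquad T=1/d .
$$
Thus $(Bz)^b=z_b\mathbf 1$. For $v\in\mathbb R^d$, define the midrange and the slack by
$$
\zeta(v)=\tfrac12\big(\max_i v_i+\min_i v_i\big),\qquad \ell(v)=2-\max_i v_i+\min_i v_i .
$$
The input moves $\zeta$ and leaves $\ell$ fixed. Moreover, $v\in[-1,1]^d$ if and only if $|\zeta|\le\ell/2$. Hence
$$
\mathcal X^*=K^m,\qquad K=\{v:\ \ell\ge0,\ |\zeta|\le\ell/2+T\},
$$
and the feedback $u_b=-\operatorname{sign}\zeta(x^b)$ attains all of $\mathcal X^*$.

The coordinates $(v_2-v_1,\dots,v_d-v_1,\zeta)$ preserve Lebesgue measure. The differences for which $\max v_i-\min v_i\le r$ have measure $dr^{d-1}$, as one sees by choosing which coordinate is smallest. Therefore
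$$
\lambda(K)=2^d+2T\,d\,2^{d-1}=2^{d+1}.
$$

Call $v\in K$ *active* if $\ell\le T$ and $|\zeta|\ge\ell/2+4T/5$. Since $(1-\frac1{2d})^{d-1}\le\frac34$, the active points occupy a fraction
$$
\frac{d\,\big(2^{d-1}-(2-T)^{d-1}\big)\,(2T/5)}{2^{d+1}}\ge\frac1{40} \tag{3}
$$
of $K$. An active block must be pushed in the correct direction for most of the horizon.

## III. Bounds on the Degree

We show that polynomials of low degree offer too few sign patterns to push all the active blocks correctly. In Sections III-A through III-C, $B$ is the input matrix of $S(m,d)$.

### A. Averaging over Ellipses

We begin by comparing the direction $\mathbf 1$ with the velocities of a family of ellipses. Coordinate segments alone would need total mass of order $d$, and the next theorem saves nearly a square root.

**Theorem 1.** *Let $d\ge2$ and $r\ge1$, and let $x$ be uniform on $[-r,r]^d$. There is a nonnegative measure $\Gamma$ on ellipses, of mass $|\Gamma|\le3\sqrt{d\log d}$, such that every Borel map $\xi:\mathbb R^d\to\mathbb R^d$ satisfies*
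$$
\mathbb E\,|\langle\xi(x),\mathbf 1\rangle|\le\int\!\!\int_0^{2\pi}|\langle\xi(\gamma(\theta)),\gamma'(\theta)\rangle|\,d\theta\,d\Gamma(\gamma).
$$

*Proof.* Dilating the ellipses by $r$ multiplies their velocities by $r\ge1$, so we may take $r=1$. Put $L=1+1/d$ and $\varphi(s)=1/(L^2-s^2)$. Call $x\in[-1,1]^d$ *good* if $\sum_i\varphi(x_i)\le6d\log d$, and *bad* otherwise. At a good point, the Cauchy–Schwarz inequality gives
$$
|\langle\xi,\mathbf 1\rangle|\le\sqrt{6d\log d}\,\|\xi\|_x,\qquad \|\xi\|_x^2=\sum_i(L^2-x_i^2)\xi_i^2 .
$$

Independently for each $i$, let $(y_i,v_i)$ be the first two coordinates of a uniform point on the sphere of radius $L$ in $\mathbb R^3$. Then $y$ is uniform on $[-L,L]^d$. Given $y$, the $v_i$ are independent and equal $\sqrt{L^2-y_i^2}$ times the cosine of a uniform angle. So, conditionally on $y$, the variable $Z=\langle\xi(y),v\rangle$ has $\mathbb EZ^2=\|\xi(y)\|_y^2/2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality,
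$$
\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\|\xi(y)\|_y/\sqrt6 .
$$

Let $\gamma(\theta)=y\cos\theta+v\sin\theta$. By rotational invariance, $(\gamma(\theta),\gamma'(\theta))$ has the law of $(y,v)$ for every $\theta$. Since $L^d\le e$,
$$
\mathbb E\big[1_{\rm good}(x)\,|\langle\xi(x),\mathbf 1\rangle|\big]\le\frac{6e\sqrt{d\log d}}{2\pi}\ \mathbb E\int_0^{2\pi}|\langle\xi(\gamma),\gamma'\rangle|\,d\theta .
$$
The good points thus use mass less than $2.6\sqrt{d\log d}$.

For the bad points, note that $\varphi\le d/2$ on $[-1,1]$ and $\mathbb E\varphi(x_i)\le\frac12\log(2d+1)$. Because $e^s\le1+2s$ on $[0,1]$,
$$
\mathbb E\exp\Big(\frac1d\sum_{j\ne i}\varphi(x_j)\Big)\le2d+1 .
$$
Let $E_i$ be the event $\sum_{j\ne i}\varphi(x_j)>6d\log d-d/2$. It contains the bad set and does not depend on $x_i$. Its probability is at most $(2d+1)e^{1/2}d^{-6}\le1/d$.

Let $\gamma_i$ be the degenerate ellipse obtained from $x$ by replacing $x_i$ with $\cos\theta$. Then
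$$
\mathbb E\big[1_{\rm bad}|\langle\xi,\mathbf 1\rangle|\big]\le\sum_i\mathbb E\big[1_{E_i}|\xi_i|\big]=\frac14\sum_i\mathbb E\Big[1_{E_i}\int_0^{2\pi}|\langle\xi(\gamma_i),\gamma_i'\rangle|\,d\theta\Big].
$$
This uses mass at most $1/4$. Adding the two measures proves the theorem. ∎

### B. Counting Sign Patterns

We use the multihomogeneous Bézout theorem [17]. Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ complex variables, where equation $l$ has degrees at most $(d_l,e_l)$ in the two groups. The number of isolated solutions is at most the coefficient of $\alpha_1^{n_1}\alpha_2^{n_2}$ in $\prod_l(d_l\alpha_1+e_l\alpha_2)$.

**Theorem 2.** *Let $p_1,\dots,p_m$ be nonzero polynomials on $\mathbb R^{md}$ of degree at most $k$, where $k\ge1$, and let $\rho>0$. Let $N(x)$ be the number of vectors $\sigma\in\{\pm1\}^m$ such that $\operatorname{sign}p(x+Bz)=\sigma$ for some $z\in[-\rho,\rho]^m$. Suppose that the blocks of $x$ are independent, and that each has density at most twice the uniform density on $[-r,r]^d$, where $r\ge1$. Then*
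$$
\mathbb E\,N(x)\le\exp\Big(20\,m\,\big(\rho k\sqrt{d\log d}\,\big)^{1/3}\Big).
$$

*Proof.* We attach a critical point to each pattern and then bound the expected number of critical points.

*Step 1: from patterns to critical points.* Let $P=\prod_jp_j$, and let $D_b$ denote differentiation along $\mathbf 1$ in block $b$. For $0<\kappa<1$, define on $\{P\ne0\}$
$$
G_b=\kappa\sum_{j=1}^m\frac{D_bp_j}{p_j}.
$$
Fix $x$, and choose a witness $z^\sigma\in[-\rho,\rho]^m$ for each counted pattern $\sigma$. There is a constant $C_x$ such that $\log|P(x+Bz)|\le C_x+\|z\|_1$ for all $z$, and $\log|P(x+Bz^\sigma)|\ge-C_x$ for all these $\sigma$.

For weights $w\in[1,2]^m$, minimize
$$
\Phi(z)=\sum_bw_b|z_b|-\kappa\log|P(x+Bz)|
$$
over the open set $\{z\in\mathbb R^m:\operatorname{sign}p(x+Bz)=\sigma\}$. The function tends to $+\infty$ at the boundary of this set and at infinity, so a minimizer $z$ exists. Comparison with $z^\sigma$ gives
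$$
(1-\kappa)\|z\|_1\le2\rho m+2\kappa C_x .
$$
Thus $\|z\|_1\le3\rho m$ for all sufficiently small $\kappa$, uniformly in $w$. If $I$ is the support of $z$, then
$$
G_b(x+Bz)=w_b\operatorname{sign}z_b\qquad(b\in I).
$$

Different patterns have different minimizers, and at most one has $I=\emptyset$. Put $\Delta=[-2,-1]\cup[1,2]$ and $Z_I=\{z\in\mathbb R^I:\|z\|_1\le3\rho m\}$. Let
$$
J_I=\big|\det(D_aG_b)_{a,b\in I}\big|\ 1\{G_I\in\Delta^I\},
$$
with $J_I=0$ where $P=0$. Averaging the number of minimizers over $w$ and applying the area formula gives, for all sufficiently small $\kappa$,
$$
N(x)\le1+\sum_{I\ne\emptyset}\int_{Z_I}J_I(x+Bz)\,dz. \tag{4}
$$

*Step 2: the expected Jacobian.* We claim that for every $\kappa$, every $z$ and every $I$ of size $i\ge1$,
$$
\mathbb E\,J_I(x+Bz)\le(8k|\Gamma|)^i\binom{m+i}{i}. \tag{5}
$$
Translation preserves degrees, so take $z=0$. Condition on the blocks outside $I$. At the cost of a factor $2^i$, replace the laws of the other blocks by the uniform law on $[-r,r]^d$.

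Let $\nabla_a$ be the gradient in block $a$. The determinant
$$
\det\big(\langle\nabla_aG_b,v_a\rangle\big)_{a,b\in I}
$$
is linear in each $v_a$, and $J_I$ is the case $v_a=\mathbf 1$. We may therefore apply Theorem 1 to one block at a time, absorbing the indicator into $\xi$. By Tonelli's theorem, the conditional expectation of $J_I$ is at most
$$
2^i\int\!\!\int_{[0,2\pi)^I}\big|\det\partial_\theta\,G_I(\gamma(\theta))\big|\ 1\{G_I(\gamma(\theta))\in\Delta^I\}\,d\theta\,d\Gamma^{\otimes I}, \tag{6}
$$
where block $a\in I$ of $\gamma(\theta)$ is $\gamma_a(\theta_a)$. By the area formula, the inner integral is at most $\lambda(\Delta^I)=2^i$ times the largest number of nondegenerate solutions of an equation $G_I(\gamma(\theta))=w$.

To count these solutions, use the $2i$ variables $s_a=\cos\theta_a$, $s_a'=\sin\theta_a$ and the $m$ variables $y_j=1/p_j$. They satisfy
$$
s_a^2+s_a'^2=1\ \ (a\in I),\qquad y_jp_j=1\ \ (j\le m),\qquad \kappa\sum_jy_jD_bp_j=w_b\ \ (b\in I).
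$$
The first two groups of equations have independent differentials and define a manifold with local coordinates $\theta$. A nondegenerate solution $\theta$ therefore gives a nonsingular, hence isolated, solution of this system.

There are $i$ equations of degrees $(2,0)$ and $m+i$ equations of degrees at most $(k,1)$. Bézout's theorem bounds the number of isolated solutions by $(2k)^i\binom{m+i}{i}$. Substituting in (6) proves (5).

*Step 3: summation.* We have $\lambda(Z_I)=(6\rho m)^i/i!$. Also $\binom mi\le m^i/i!$ and $\binom{m+i}i\le(2m)^i/i!$ for $i\le m$. Let $\kappa\to0$ along a sequence in (4) and use Fatou's lemma:
$$
\mathbb EN\le\sum_{i\ge0}\frac{(96\,\rho k|\Gamma|\,m^3)^i}{(i!)^3}\le\exp\big(3m\,(96\,\rho k|\Gamma|)^{1/3}\big).
$$
The last inequality is $\sum_i(a^i/i!)^3\le e^{3a}$. Since $|\Gamma|\le3\sqrt{d\log d}$ and $3\cdot288^{1/3}<20$, the theorem follows. ∎

### C. The Lower Bound

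Next, we turn the count of patterns into a bound on the closed-loop BRS.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$, $d\ge2$ and $1\le k\le c_0\sqrt{d/\log d}$. Then there is an $\eta=\eta(m,d,k)>0$ such that, in the problem $S(m,d)$, every family $p$ of degree $k$ satisfies*
$$
\lambda(\mathcal Y(p,\eta))\le e^{-m/1000}\,\lambda(\mathcal X^*).
$$
*In particular, this bound holds for the BRS of every controller of degree $k$.*

*Proof.* Wherever $p_j(t,\cdot)$ is the zero polynomial, replace it by $1$. This can only enlarge $\mathcal Y$. Take $0<\eta\le1/20$.

For $x\in K^m$, let $\mathcal A(x)$ be the set of active blocks and write $\zeta_b=\zeta(x^b)$. Every curve from $x$ allowed in the definition of $\mathcal Y$ stays in the open set
$$
W(x)=x+B[-T,T]^m+(-\eta,\eta)^n .
$$
Define
$$
A_t(x)=\max_{x'\in W(x)}\#\{b\in\mathcal A(x):\ \zeta_b\,p_b(t,x')<0\}.
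$$
This bounds the number of active blocks that can be pushed correctly at time $t$. Since the inequalities are strict and $W(x)$ is open, a fixed countable dense set of displacements $x'-x$ suffices. So $A_t(x)$ is Borel in $(t,x)$. For the same reason, the maximum is attained at a point where no $p_j(t,\cdot)$ vanishes.

*Step 1: what success requires.* Let $x\in K^m\cap\mathcal Y(p,\eta)$, and let $b$ be active with $\zeta_b>0$. The largest coordinate of $x^b$ is $1+\zeta_b-\ell(x^b)/2\ge1+4T/5$. The perturbation moves it by at most $T/20$. Hence $u_b<0$, and so $p_b(t,x(t))<0$, on a set of times of measure at least $3T/4$. The case $\zeta_b<0$ is symmetric.

It follows that the time average of $A_t(x)$ is at least $\frac34|\mathcal A(x)|$. Jensen's inequality gives
$$
\frac1T\int_0^T3^{A_t(x)-\frac34|\mathcal A(x)|}\,dt\ge1. \tag{7}
$$

*Step 2: reflecting the active blocks.* Fix $t$, and let $x$ be uniform on $K^m$. For $\varepsilon\in\{\pm1\}^m$, form $x^\varepsilon$ by translating each active block along $\mathbf 1$ until its midrange is $\varepsilon_b\zeta_b$. In the coordinates of Section II-C, this map preserves both the measure on $K^m$ and the set $\mathcal A(x)$.

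An active block has $2|\zeta_b|\le\ell+2T\le3T$, so
$$
W(x^\varepsilon)\subseteq x+B[-4T,4T]^m+(-\eta,\eta)^n .
$$
Let $N_\eta(x)$ count the patterns $\sigma\in\{\pm1\}^m$ that $p(t,\cdot)$ takes on the set on the right. Summing over these patterns,
$$
3^{A_t(x^\varepsilon)}\le\sum_\sigma3^{\#\{b\in\mathcal A(x):\ \varepsilon_b\zeta_b\sigma_b<0\}} .
$$
For uniform $\varepsilon$, each summand has mean $2^{|\mathcal A(x)|}$. With $\beta=2\cdot3^{-3/4}\in(0.87,0.88)$, we obtain
$$
\mathbb E\,3^{A_t-\frac34|\mathcal A|}\le\mathbb E\big[N_\eta\,\beta^{|\mathcal A|}\big]. \tag{8}
$$

*Step 3: applying the pattern count.* Let $N$ be as in Theorem 2, with $\rho=4T$. Let $\pi$ be the probability law on $K$ whose density is proportional to $\beta$ at active points and to $1$ elsewhere. Its density is at most $1/(\beta2^{d+1})$. This is at most $e/(2\beta)<2$ times the uniform density on $[-1-T,1+T]^d\supseteq K$.

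By (3) and Theorem 2,
$$
\mathbb E\big[N\beta^{|\mathcal A|}\big]\le\Big(1-\frac{1-\beta}{40}\Big)^m\,\mathbb E_{\pi^{\otimes m}}N\le\exp\big(-0.003\,m+20\,m\,(4c_0)^{1/3}\big).
$$
Choose $c_0$ so that the right side is at most $e^{-0.002m}$.

*Step 4: the perturbation.* Let $E_\sigma$ be the set of $x$ for which $\sigma$ is counted by $N(x)$. If $N_\eta(x)\ne N(x)$, then $x$ is within distance $\sqrt n\,\eta$ of some $\partial E_\sigma$.

Apply quantifier elimination to the definition of $E_\sigma$, with the coefficients of $p(t,\cdot)$ as free variables. It shows that $\partial E_\sigma$ lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $m,d,k$. By Wongkew's theorem [18], the $s$-neighborhood of such a zero set meets a fixed ball in volume $O(s)$. The implied constant depends only on the degree, the dimension and the ball.

Since $N_\eta\le2^m$, the right side of (8) is at most $e^{-0.002m}+O(\eta)$, uniformly in $p$ and $t$. Integrating over $t$ and using (7) gives the same bound for $\lambda(\mathcal Y\cap K^m)/\lambda(K^m)$. Finally, $\mathcal Y\subseteq K^m+[-\eta,\eta]^n$, so $\lambda(\mathcal Y\setminus K^m)=O(\eta)$. A sufficiently small $\eta$ completes the proof. ∎

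**Remark 2.** The loss cannot be blamed on a loose relaxation. We may take $X=\mathcal X^*$. The constant $w=1$ is then optimal in the dual SDPs of [1], and their outer approximations are exact.

### D. A Nearly Matching Construction

Finally, we show that the dependence on $k$ cannot be substantially strengthened for polytopes with few facets. We use [19, Theorem 3.3]: for $b>0$ and $0<\epsilon\le1$, some polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\epsilon)\}\log(1/\epsilon)}\big)$ approximates $e^{-y}$ within $\epsilon$ on $[0,b]$.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Consider (2) under Assumption 1, with any $B$. Let $X_T$ be an origin-symmetric polytope with nonempty interior. Suppose that $\mathcal X^*$ has $F$ facets and $\mathcal X^*\subseteq RX_T$, where $R\ge2$. If*
$$
\delta=\frac{C_0\log^2(Fk)\log(Rk)}{k^2}<1,
$$
*then some controller of degree $k$ satisfies $\mathcal X(u)\supseteq(1-\delta)\mathcal X^*$.*

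*Proof.* Write $s=T-t$ and $K_s=X_T+sBU$. The normal fan of this Minkowski sum is the same for all $s>0$. Thus, for a symmetric set of normals $a_1,\dots,a_F$,
$$
K_s=\{x:\ y_i\le1\text{ for all }i\},\qquad y_i=\frac{\langle a_i,x\rangle}{H_i},\qquad H_i=h_i+sg_i,
$$
where $h_i=\max_{X_T}\langle a_i,\cdot\rangle>0$ and $g_i=\|B^\top a_i\|_1$.

Set $\Lambda=c_1k^2/\log(Fk)$, with $c_1$ a small absolute constant. If $C_0$ is large, then $\delta<1$ implies $\Lambda\ge3\log(Fk)\ge\log(4F\Lambda)$. The cited theorem then gives a polynomial $q$ of degree at most $k$ with
$$
|q(y)-e^{\Lambda y}|\le\frac1{4F\Lambda}\qquad(-2\le y\le0).
$$

Let $s_0=T/(R\Lambda)$. For $s_0\le s\le T$, define the level
$$
\nu(s)=1-\frac1\Lambda-\frac{2+\log F}{\Lambda}\log\frac s{s_0}.
$$
For large $C_0$ we have $\nu(T)-(\log F)/\Lambda>1-\delta>0$. While $s\ge s_0$, apply
$$
u_j=-\operatorname{sat}(2m\Lambda T\,\tilde\psi_j),\qquad \tilde\psi=\sum_iq(y_i-\nu)\frac{B^\top a_i}{H_i},
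$$
and afterwards apply $u=0$. This is a controller of degree $k$. During the first phase it is bounded and locally Lipschitz, so solutions are unique and $C^1$.

Let $\omega_i=e^{\Lambda(y_i-\nu)}$ and $V=\sum_i\omega_i$. Initial states in $(1-\delta)\mathcal X^*$ have $V<1$. We show that $\dot V<0$ whenever $V=1$.

At such a point $x\in\nu K_s$, so symmetry gives $y_i-\nu\in[-2,0]$. Write $x=\nu x'-sBu^*$ with $x'\in X_T$ and $u^*\in U$. Then
$$
\frac{\langle a_i,Bu^*\rangle+y_ig_i}{H_i}\le\frac{(\nu-y_i)h_i}{sH_i}\le\frac{\nu-y_i}{s}. \tag{9}
$$

Put $\psi=\sum_i\omega_iB^\top a_i/H_i$. Since $g_i/H_i\le1/s$, we have $\|\psi-\tilde\psi\|_1\le1/(4\Lambda s)$. The definition of $u$ gives $\langle\tilde\psi,u\rangle\le-\|\tilde\psi\|_1+1/(2\Lambda T)$. Hence
$$
\langle\psi,u\rangle\le-\|\psi\|_1+\frac1{\Lambda s}\le\langle\psi,u^*\rangle+\frac1{\Lambda s}. \tag{10}
$$

Because $\omega$ is a probability vector,
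$$
\sum_i\omega_i(\nu-y_i)=\frac1\Lambda\sum_i\omega_i\log\frac1{\omega_i}\le\frac{\log F}\Lambda .
$$
Now $\dot y_i=(\langle a_i,Bu\rangle+y_ig_i)/H_i$, so (9) and (10) yield
$$
\frac{\dot V}{\Lambda}=\sum_i\omega_i\dot y_i-\dot\nu\le\frac{1+\log F}{\Lambda s}-\frac{2+\log F}{\Lambda s}<0 .
$$

Thus $V<1$ throughout the first phase, and the trajectory stays in $\nu(s)K_s\subseteq X$. By convexity,
$$
K_{s_0}=(1-s_0/T)X_T+(s_0/T)\mathcal X^*\subseteq(1+1/\Lambda)X_T .
$$
Since $\nu(s_0)=1-1/\Lambda$, the first phase ends in $X_T$, where the trajectory then rests. ∎

We can now prove (1). Let $\mathcal C_n$ be the class of problems in Theorem 4 with $n$ states, $F\le n(n+1)$ and $R=2$. Define
$$
\varrho(n,k)=\inf_{\mathcal C_n}\ \sup_{u\text{ of degree }k}\frac{\lambda(\mathcal X(u))}{\lambda(\mathcal X^*)}.
$$

**Corollary 1.** *The bounds (1) hold for $n\ge2$ and $1\le k\le c\sqrt{n/\log n}$.*

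*Proof.* On $\mathcal C_n$, we have $\delta\le C\log^3n/k^2$. If $\delta\le1/2$, Theorem 4 gives a fraction $(1-\delta)^n\ge e^{-2\delta n}$. Otherwise $u=0$ gives a fraction at least $2^{-n}\ge e^{-2\delta n}$.

For the other inequality, take $d=\lceil Ck^2\log2k\rceil$, with $C$ large enough for Theorem 3. If $c$ is small, then $d\le n$, and $m=\lfloor n/d\rfloor\ge n/(2d)$. Add to $S(m,d)$ another $n-md$ states, each with zero dynamics and target $[-1,1]$.

The set $K$ is defined by the $d(d+1)$ inequalities $v_i-v_j\le2$ and $\pm v_i\le1+T$. So the enlarged problem belongs to $\mathcal C_n$. Apply Theorem 3 for each value of the added states and integrate. ∎

## IV. Examples

This section applies the bounds to a single controller, to a library, and to a fully actuated system.

### A. A Single Controller

For $S(m,d)$, a construction simpler than Theorem 4 is available, and it needs no time dependence. Let $k$ be odd, let $\tau_k$ be the Chebyshev polynomial of degree $k$, and put $a=\cosh(\log(2d)/k)$. Consider
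$$
u_b=-\operatorname{sat}\Big(\sum_{i=1}^d\tau_k(ax^b_i)\Big).
$$

A block that starts in $a^{-1}K$ has range at most $2/a$ at all times. Suppose its largest coordinate is at least $1$. Then its smallest is at least $1-2/a\ge-1/a$, so every term in the sum is at least $-1$. The largest term is at least $\tau_k(a)=\cosh(\log2d)\ge d$. Thus $u_b=-1$. Symmetrically, $u_b=1$ whenever the smallest coordinate is at most $-1$.

The block therefore stays in $K$, enters the cube by time $T$, and remains there. Hence
$$
\frac{\lambda(\mathcal X(u))}{\lambda(\mathcal X^*)}\ge a^{-n}\ge\exp\Big(-\frac{n\log^2(2d)}{2k^2}\Big).
$$

Now take $m=700$, so that $e^{-m/1000}<1/2$, and let $n=700d$ grow. To capture half of $\mathcal X^*$, degree $c\sqrt{n/\log n}$ is necessary, and any odd degree at least $\sqrt n\log2n$ is sufficient.

The order-$k$ SDP of [1] contains a moment matrix with $\binom{n+1+k}{k}\ge(n/k)^k$ rows, and the number of rows increases with $k$. For large $d$, every order above $c_0\sqrt{d/\log d}$ therefore needs at least
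$$
\exp\big(c\sqrt{d\log d}\big) \tag{11}
$$
rows. In this example, that is $\exp(c\sqrt{n\log n})$.

### B. A Library of Controllers

One application proposed in [1] is to combine several controllers in a library. Suppose that one member is selected at the initial time, as an arbitrary function of the initial state. A member may itself be a sequence of controllers run on a fixed schedule, since our time dependence is arbitrary.

Take $m=\lceil\sqrt{d\log d}\,\rceil$, so that $\sqrt{d\log d}$ has order $(n\log n)^{1/3}$. Suppose the library covers half of $\mathcal X^*$. If all its members have degree at most $c_0\sqrt{d/\log d}$, then Theorem 3 and a union bound show that there are at least $\frac12e^{m/1000}$ of them. Otherwise (11) applies to one of them.

Thus, for large $d$, a library computed by the method of [1] has either $\exp(c(n\log n)^{1/3})$ members or a member whose moment matrix has that many rows.

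### C. Fully Actuated Integrators

The system $S(m,d)$ is not controllable, but the lower bound does not depend on this. Complete $B$ to an invertible matrix $M=[B\ \ B']$, and scale $B'$ so that $\|B'u'\|_\infty\le\eta$ whenever $\|u'\|_\infty\le1$. Enlarge $X$ to satisfy Assumption 1.

The added inputs are perturbations of the kind allowed in Theorem 3, and they can only enlarge $\mathcal X^*$. In the coordinates $M^{-1}x$, the system is
$$
\dot x=u,\qquad u\in[-1,1]^n,
$$
and its target is a parallelepiped. A linear change of coordinates preserves degrees and ratios of volumes. So for $n=md$ and $k\le c_0\sqrt{d/\log d}$, every controller of degree $k$ captures at most a fraction $e^{-m/1000}$ of the largest BRS of this problem.

## V. Conclusion

We showed that saturated polynomial feedback can require degree of order $\sqrt{n/\log n}$ to capture half of the largest BRS of a linear system. Below that degree, the worst-case fraction decays exponentially in $n/k^2$, up to logarithmic factors, on the class $\mathcal C_n$. The obstruction lies in the form of the controller, so changing the relaxation, the solver or the extraction rule cannot remove it.

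The result has limits. Our constant $c_0$ is very small, so the bounds say nothing about the six-state examples of [1]. They concern volume, which is the objective of [1]; by Theorem 4, the loss in linear size on $\mathcal C_n$ is only $O(\log^3n/k^2)$. The SDP bounds apply to the dense relaxations, without symmetry reduction. We do not address the set-wise convergence question of [1], in which the system is fixed and $k$ tends to infinity.

A gap remains when the BRS has exponentially many facets. For $\dot x=u$ with a centered parallelepiped as target, $\mathcal X^*$ is a zonotope with $2n$ generators, so $\log F=O(n)$. For bounded $R$, Theorem 4 then captures half the volume with degree $O(n^{3/2}\sqrt{\log n})$. We do not know the correct exponent for that class.
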